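# A sharp tail condition for consistency of penalized change-in-velocity detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do, Do and McKinley (2026) proved consistency, under Gaussian noise, of a penalized likelihood estimator of a continuous piecewise-linear trajectory. Its velocities lie in a compact set, and its penalty is of order $(\log n)^\gamma$ per segment, $\gamma>1$. We determine how far the noise assumption can be weakened. Suppose that the errors are i.i.d. and centered, that the signal is fixed and has a velocity interior to the velocity set, and that the search allows at least three spare segments. Then the number of segments is estimated consistently if and only if
$$\mathbb P(\|\varepsilon\|>x)=o\{x^{-3}(\log x)^{2\gamma}\}.$$
No upper bound on the number of fitted segments is needed. With at most two spare segments, finite variance suffices. When the condition fails, we find the number of spurious changepoints for regularly varying noise of index above two, assuming a convex velocity set, interior true velocities, an admissible variance and a large enough search range. This number has a compound Poisson limit at the boundary and obeys a law of large numbers beyond it. For the soft speed penalty of CPLASS, with finite variance and a fixed search range allowing three spare segments, the exact condition has $\gamma$ in place of $2\gamma$.

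## 1 Introduction

Consistency theory for least-squares segmentation with logarithmic penalties usually assumes light-tailed noise. Examples are Yao (1988) for changes in mean, Liu, Wu and Zidek (1997) for segmented regression, and Fearnhead, Maidstone and Letchford (2019) and Zheng, Eckley and Fearnhead (2022) for changes in slope. With finitely many moments, the classical guarantees use a penalty that grows like a power of $n$ (Yao and Au, 1989; Kühn, 2001). The obstacle is that a large error can be given its own segment, which led Fearnhead and Rigaill (2019) to use a bounded loss. Continuity of the signal does not remove the obstacle, since three consecutive changepoints can fit one observation exactly.

Do, Do and McKinley (2026) study the estimator underlying CPLASS (Do et al., 2025), a method for detecting changes in the velocity of a $d$-dimensional trajectory. They assume Gaussian noise and a fixed bound on the number of segments. As a regularity condition, they also confine the fitted velocities to a compact set.

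We show that this restriction protects the estimator against polynomial tails, and we find exactly where the protection ends. The scale comes from a short calculation. Under a speed limit, a tent-shaped detour of duration $w$ has height at most of order $w$. It gains about $Xw$ from an error of size $X$ and loses about $nw^3$ at the neighboring observations. The best net gain has order $X^{3/2}n^{-1/2}$. It therefore exceeds a penalty $\lambda_n$ when $X$ reaches the order $n^{1/3}\lambda_n^{2/3}$, whereas order $\lambda_n^{1/2}$ is enough without the speed limit.

For i.i.d. centered noise, we prove that the absence of errors of this size implies consistency, even when all numbers of segments are searched. The converse holds if one true velocity is interior and three spare segments are allowed. In that setting, the estimator of Do, Do and McKinley is consistent for Student noise with $\nu>1$ degrees of freedom exactly when $\nu\ge3$. Under regular variation of index above two and the further conditions of Theorem 7, we count the spurious changepoints through a deterministic variational problem. Under finite variance we also obtain the exact condition for the soft speed penalty of CPLASS, which their theorem does not cover.

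Several ingredients have precedents. The exponent three reflects the interpolation inequality $\|g\|_\infty\lesssim\|g\|_2^{2/3}$ for bounded Lipschitz functions (Chen and Shen, 1998). Kuchibhotla and Patra (2022) use that inequality for least squares under heavy tails; see also Han and Wellner (2019). Their moment conditions concern $L^2$ rates rather than the selected model. The distinction between two and three free knots appears in the Gaussian minimax rates of Shen, Han and Han (2022). Domination of random-walk increments by one large jump is studied by Mikosch and Račkauskas (2010). The $n^{-1/2}$ location rate for a known number of segments goes back to Feder (1975), and we rederive it only for completeness.

## 2 Model and estimator

We observe
$$Y_i=f^0(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n.$$
The errors are independent copies of $\varepsilon\in\mathbb R^d$, with $\mathbb E\|\varepsilon\|<\infty$ and $\mathbb E\varepsilon=0$. The dimension, the error law and $f^0$ are fixed.

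The signal $f^0$ is continuous and piecewise linear (CPL). Its segments have endpoints $0=\tau^0_0<\dots<\tau^0_{k_0}=1$ and velocities $V^0_1,\dots,V^0_{k_0}$, with $V^0_{j+1}\ne V^0_j$. Let $\underline\tau$ be the shortest segment length. Following Do, Do and McKinley, we place the true changepoints on the grid: they are rational, and $n\to\infty$ through the multiples of a common denominator.

Let $\mathcal A,\mathcal V\subset\mathbb R^d$ be compact. The class $\mathcal F_k$ consists of CPL functions with at most $k$ segments, changepoints on the grid, initial position in $\mathcal A$ and velocities in $\mathcal V$. Assume $f^0\in\mathcal F_{k_0}$. Put $\Omega=[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$ and $\mathrm{RSS}(f)=\sum_i\|Y_i-f(t_i)\|^2$. For a search bound $k_0\le\overline k_n\le n$, take any measurable choice of
$$(\widehat f_n,\widehat\sigma_n^2,\widehat k_n)\in\operatorname*{arg\,min}_{k\le\overline k_n,\ f\in\mathcal F_k,\ \sigma^2\in\Omega}\left\{\frac{\mathrm{RSS}(f)}{\sigma^2}+nd\log\sigma^2+\lambda_nk\right\}.\tag{1}$$
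Throughout, the penalty has the form
$$\lambda_n=c_\lambda n^a(\log n)^\gamma,\qquad c_\lambda>0,\tag{2}$$
where either $a=0$ and $\gamma>1$, or $0<a<1$ and $\gamma\in\mathbb R$. The strengthened Schwarz criterion (sSIC) of Do, Do and McKinley is the case $\lambda_n=(d+1)(\log n)^\gamma$.

We also consider the CPLASS criterion (Do et al., 2025, Definitions 1 and 2). For a set $\boldsymbol\tau\subset\{t_2,\dots,t_{n-1}\}$ of $k-1$ changepoints, let $f_{\boldsymbol\tau}$ be the unconstrained least-squares CPL fit, with speeds $s_1,\dots,s_k$. Fix $s_{\rm cap}\ge0$. Let $\widetilde f_n$, with $\widetilde k_n$ segments, minimize
$$nd\log\mathrm{RSS}(f_{\boldsymbol\tau})+\lambda_nk+\sum_{j=1}^k(s_j-s_{\rm cap})_+\tag{3}$$
over all such sets with $k\le\overline k_n$.

## 3 Main results

For an integer interval $I\subset[1,n]$, vectors $\xi_i\in\mathbb R^d$ and a function $g$, write
$$\xi_I=\sum_{i\in I}\xi_i,\qquad(\xi,g)_I=\sum_{i\in I}\langle\xi_i,g(t_i)\rangle,\qquad|g|_I^2=\sum_{i\in I}\|g(t_i)\|^2.$$
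In the last two we omit $I$ when $I=[1,n]$. Set
$$S_n^*=\max_{m\le n}\|\varepsilon_1+\dots+\varepsilon_m\|,\qquad M_n=n^{1/3}\lambda_n^{2/3},\qquad N_n=n\,\mathbb P(\|\varepsilon\|>M_n).$$

**Lemma 1 (Identification).** *There are $c,C,\eta>0$, depending only on $f^0$, such that the following holds for large $n$. Let $f$ be CPL with changepoints on the grid, and put $g=f-f^0$.*

*(i) If $2/n\le r\le\underline\tau/2$ and $f$ has no changepoint in $(\tau_j^0-r,\tau_j^0+r)$ for some $1\le j<k_0$, then $|g|^2\ge cnr^3$.*

*(ii) If $|g|^2\le\eta n$, then $f$ has at least $k_0$ segments. If it has exactly $k_0$, it is affine on the middle third of each true segment, and*
$$\max_j|\tau_j-\tau_j^0|+\max_j\|V_j-V_j^0\|\le\frac{C|g|}{\sqrt n},\qquad|(\varepsilon,g)|\le\frac{CS_n^*|g|}{\sqrt n}.$$

**Lemma 2 (Increments of the truncated noise).** *Let $M=M(n)\to\infty$. Suppose that, for some $p>1$ and $c>0$, we have $\mathbb E\|\varepsilon\|^p<\infty$ and $M^{2-p}\le\lambda_nn^{-c}$ for large $n$. Fix $\delta\in(0,1)$ and put*
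$$e_n=\mathbb E[\varepsilon\mathbf 1\{\|\varepsilon\|\le\delta M\}],\qquad\xi_i=\varepsilon_i\mathbf 1\{\|\varepsilon_i\|\le\delta M\}-e_n.$$
*With probability tending to one, $\|\xi_J\|\le C\delta(M+\sqrt{\lambda_n|J|})$ for all integer intervals $J\subset[1,n]$. The constant $C$ depends only on $c$ and $d$.*

**Lemma 3 (Cross-term bound).** *Suppose that $1\le M^2/\lambda\le n$ and $\|\xi_J\|\le\delta(M+\sqrt{\lambda|J|})$ for all $J$. Let $g$ be CPL with changepoints on the grid and $K$ segments, of speeds $s_1,\dots,s_K$. Then, for an absolute constant $C$,*
$$|(\xi,g)|\le C\delta\Big(|g|^2+\lambda K+\frac{M^3}{n\lambda}\sum_{j=1}^Ks_j\Big).$$

**Lemma 4 (Tents detect large errors).** *Let $\ell=o(n)$ be positive integers, let $b_n\to\infty$, and put $T_i(t)=(1-|nt-i|/\ell)_+$. Fix a nondegenerate interval $U\subset(0,1)$. Suppose that, with probability tending to one, there is an affine function $P$ such that*
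$$\Big\|\sum_mT_i(t_m)\{\varepsilon_m-P(t_m)\}\Big\|\le b_n$$
*for every $T_i$ supported in $U$. Then $n\,\mathbb P(\|\varepsilon\|>9b_n)\to0$.*

Location errors below are understood on the event that the number of segments is correct.

**Theorem 5 (Sharp tail condition).** *Consider (1) with penalty (2).*

*(a) If $N_n\to0$, then $\mathbb P(\widehat k_n=k_0)\to1$ for every choice of $k_0\le\overline k_n\le n$. The error $\max_j|\widehat\tau_{n,j}-\tau_j^0|$ is $o_{\mathbb P}(1)$. It is $O_{\mathbb P}(n^{-1/2})$ if $\mathbb E\|\varepsilon\|^2<\infty$.*

*(b) Suppose that some $V_j^0$ is interior to $\mathcal V$ and that $\overline k_n\ge k_0+3$. If $\mathbb P(\widehat k_n=k_0)\to1$, then $N_n\to0$.*

*For the sSIC penalty, $N_n\to0$ is equivalent to*
$$\mathbb P(\|\varepsilon\|>x)=o\{x^{-3}(\log x)^{2\gamma}\},\qquad x\to\infty.\tag{4}$$

Condition (4) implies finite variance. Thus it gives the full conclusion of Theorem 4 of Do, Do and McKinley. The requirement of three spare segments in (b) cannot be reduced.

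**Theorem 6 (Two spare segments).** *If $\mathbb E\|\varepsilon\|^2<\infty$ and $k_0\le\overline k_n\le k_0+2$, then $\mathbb P(\widehat k_n=k_0)\to1$ and the location error is $O_{\mathbb P}(n^{-1/2})$.*

We next count the spurious changepoints. Call $\varepsilon$ regularly varying with index $\alpha$ if
$$\frac{\mathbb P(\varepsilon/x\in\cdot\,)}{\mathbb P(\|\varepsilon\|>x)}\longrightarrow\mu\qquad(x\to\infty)$$
weakly outside every ball centered at the origin, where $\mu(sA)=s^{-\alpha}\mu(A)$ for $s>0$. Put $\sigma_0^2=\mathbb E\|\varepsilon\|^2/d$.

Let $\mathcal H_j$ be the class of compactly supported CPL functions $h:\mathbb R\to\mathbb R^d$ with slopes in $\mathcal V-V_j^0$. Write $\kappa(h)<\infty$ for the number of changepoints of $h$. Define
$$G_{j,m}(x)=\sup_{h\in\mathcal H_j,\ \kappa(h)\le m}\Big\{2\langle x,h(0)\rangle-\int\|h\|^2\Big\},$$
and let $m_j(x)$ be the smallest integer $m\ge0$ maximizing $G_{j,m}(x)-\sigma_0^2m$. Finally, let $j(i)$ be the index with $t_i\in(\tau^0_{j(i)-1},\tau^0_{j(i)}]$, and set
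$$\pi_m=\sum_{j=1}^{k_0}(\tau_j^0-\tau_{j-1}^0)\,\mu\{x:m_j(x)=m\},\qquad m\ge3.$$

**Theorem 7 (Number of spurious changepoints).** *Let $\mathcal V$ be convex, with every $V_j^0$ in its interior. Let $\varepsilon$ be regularly varying with index $\alpha>2$, and let $\sigma_0^2\in\Omega$. Suppose that $N_n\to N\in(0,\infty]$ and $\overline k_n/N_n\to\infty$. Then*
$$\widehat k_n-k_0=\sum_{i=1}^nm_{j(i)}(\varepsilon_i/M_n)+o_{\mathbb P}(N_n).\tag{5}$$

*(a) If $N<\infty$, then $\widehat k_n-k_0$ converges in distribution to $\sum_{m\ge3}mZ_m$, where the $Z_m$ are independent Poisson variables with means $N\pi_m$.*

*(b) If $N=\infty$, then $\widehat k_n/N_n\to\sum_{m\ge3}m\pi_m\in(0,\infty)$ in probability.*

**Proposition 8 (Cluster sizes).** *Let $\mathcal V=\{V:\|V\|\le v\}$, $\|V_j^0\|<v$ and $0<\sigma_0^2<\infty$.*

*(i) If $d=1$ or $V_j^0=0$, then*
$$m_j(x)=3\cdot\mathbf 1\Big\{\|x\|^3>\frac{81\sigma_0^4}{16v_j}\Big\},\qquad v_j=v-\frac{\|V_j^0\|^2}{v}.$$

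*(ii) If $x$ and $V_j^0$ are linearly independent, then $m_j(sx)>3$ for all large $s$.*

So for a ball in one dimension, the limit in Theorem 7(a) is three times a Poisson variable. In higher dimensions, a single error can create more than three changepoints.

**Theorem 9 (Soft speed penalty).** *Consider (3) with the sSIC penalty and a fixed bound $\overline k\ge k_0+3$. Assume $0<\mathbb E\|\varepsilon\|^2<\infty$. Then $\mathbb P(\widetilde k_n=k_0)\to1$ if and only if*
$$\mathbb P(\|\varepsilon\|>x)=o\{x^{-3}(\log x)^{\gamma}\}.\tag{6}$$
*In that case the location error is $O_{\mathbb P}(n^{-1/2})$.*

**Remark 1.** Suppose that $\mathbb P(\|\varepsilon\|>x)\asymp x^{-\alpha}$ with $1<\alpha<3$. Under the side conditions of Theorem 5(b), a penalty (2) gives consistency exactly when $\lambda_n/n^{(3-\alpha)/(2\alpha)}\to\infty$. If $\alpha>2$ and the conditions of Theorem 7 hold, sSIC returns a number of spurious changepoints of order $n^{1-\alpha/3}(\log n)^{-2\gamma\alpha/3}$.

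**Remark 2.** A tail of order $x^{-3}(\log x)^{3\gamma/2}$ satisfies (4) but not (6), so the hard and soft speed limits are not equivalent. Our lower bounds concern the global minimizers of (1) and (3). They do not apply to methods that use a robust loss. We do not determine the number of spurious changepoints when $\alpha\le2$.

**Proof strategy.** The natural block length is $M_n^2/\lambda_n$ observations. On a block containing a changepoint, the speed limit controls the variation of the fit. Between such blocks, linearity controls it. This gives Lemma 3, whose bound is linear in the number of segments and so treats all model sizes at once.

For necessity, we add tents to a fit with the correct number of segments. None of them can pay for its three changepoints, and Lemma 4 turns this fact into a tail bound.

For Theorem 7, we show that the optimal value of the criterion splits into contributions from isolated large errors. We then recover the number of segments by differentiating in the penalty. This last step is the convexity argument known in statistical mechanics as Griffiths' lemma.

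## Organization of the appendices

Appendix A collects notation and standard tools. Appendices B–E prove the four lemmas. Appendices F–J prove the theorems and the proposition in the order stated.

## Appendix A. Notation and tools

Write $\lambda=\lambda_n$ and $g=f-f^0$, with matching accents on $f$ and $g$. Put
$$\Gamma(g)=\mathrm{RSS}(f^0)-\mathrm{RSS}(f)=2(\varepsilon,g)-|g|^2.$$
For $f\in\mathcal F_k$, the function $g$ is uniformly bounded and has Lipschitz constant at most $L=\operatorname{diam}\mathcal V$. Constants $c,C$ do not depend on $n$, $k$ or the truncation parameter $\delta$. Constants $C_\delta$ may depend on $\delta$.

**Deterministic bounds.** Let $\mathrm{TV}_I(g)$ be the sum of $\|g(t_{i+1})-g(t_i)\|$ over consecutive indices in $I$. Summation by parts, starting at an index where $\|g\|$ is smallest, gives
$$|(\xi,g)_I|\le\max_{J\subset I}\|\xi_J\|\,\big\{|I|^{-1/2}|g|_I+\mathrm{TV}_I(g)\big\}.\tag{S.1}$$
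If $g$ is affine on $I$ with increment $\Delta$, then $|g|_I^2\ge\|\Delta\|^2|I|(|I|^2-1)/12$. Hence
$$\mathrm{TV}_I(g)\le4|I|^{-1/2}|g|_I,\qquad\max_{i\in I}\|g(t_i)\|\le5|I|^{-1/2}|g|_I.\tag{S.2}$$

**A preliminary bound.** The strong law gives $S_n^*=o_{\mathbb P}(n)$. Under finite variance, Kolmogorov's inequality gives $S_n^*=O_{\mathbb P}(\sqrt n)$. By (S.1),
$$\Gamma(g)\le CS_n^*-|g|^2\qquad\text{for all }k\text{ and }f\in\mathcal F_k.\tag{S.3}$$
Comparing $\widehat f_n$ with $f^0$ at variance $\widehat\sigma_n^2$ gives
$$\Gamma(\widehat g)\ge\widehat\sigma_n^2\lambda(\widehat k_n-k_0).\tag{S.4}$$
Since $\lambda=o(n)$, it follows that
$$|\widehat g|^2=o_{\mathbb P}(n),\qquad\Gamma(\widehat g)=o_{\mathbb P}(n).\tag{S.5}$$

**Probability inequalities.** For independent centered real variables bounded by $b$, with total variance $V$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum X_i\Big|>\sqrt{2Vy}+by\Big)\le2e^{-y}.$$
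For independent symmetric random vectors, Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3) gives
$$\mathbb P\big(\max_i\|X_i\|>x\big)\le2\,\mathbb P\Big(\Big\|\sum X_i\Big\|>x\Big).$$

**Regular variation.** Suppose $\alpha>2$. Let $\psi$ be $\mu$-almost everywhere continuous, vanish near zero, and satisfy $|\psi(x)|\le C\|x\|^2$. Then
$$\frac{\mathbb E\,\psi(\varepsilon/M_n)}{\mathbb P(\|\varepsilon\|>M_n)}\longrightarrow\int\psi\,d\mu.\tag{S.6}$$
For bounded $\psi$ this is weak convergence. Karamata's theorem bounds the corresponding ratio for $\|x\|^p\mathbf 1\{\|x\|>c\}$ when $2<p<\alpha$, which supplies uniform integrability; see Resnick (2007).

## Appendix B. Proof of Lemma 1: Identification

Part (i) is a discrete form of the cubic bound in Lemma 3 of Do, Do and McKinley. Put $\tau=\tau_j^0$ and $u=\lfloor nr/2\rfloor/n\ge r/4$. For $y=1/n,2/n,\dots,u$,
$$g(\tau+y+u)+g(\tau-y-u)-g(\tau+y)-g(\tau-y)=-u(V_{j+1}^0-V_j^0).$$
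The $4nu$ design points involved are distinct. By Cauchy–Schwarz, $|g|^2\ge nu^3\|V_{j+1}^0-V_j^0\|^2/4$.

For (ii), take $\eta<c(\underline\tau/4)^3$. By (i), each true changepoint has a changepoint of $f$ within $\underline\tau/4$, so $f$ has at least $k_0$ segments. If it has exactly $k_0$, there are no other changepoints, and $g$ is affine on each middle third.

Let $P_j$ and $P_j^0$ be the affine extensions of the $j$th pieces of $f$ and $f^0$. Applying (S.2) on the middle thirds gives
$$\sup_{[0,1]}\|P_j-P_j^0\|\le C|g|/\sqrt n.$$
This bounds the velocity errors. Since $P_j(\tau_j)=P_{j+1}(\tau_j)$, it also gives
$$\|V_{j+1}^0-V_j^0\|\,|\tau_j-\tau_j^0|=\|(P_{j+1}^0-P_j^0)(\tau_j)\|\le C|g|/\sqrt n.$$
Consequently,
$$\int_0^1\|g'\|\le\max_j\|V_j-V_j^0\|+C\sum_j|\tau_j-\tau_j^0|\le C|g|/\sqrt n.$$
The cross-term bound follows from (S.1). ∎

## Appendix C. Proof of Lemma 2: Increments of the truncated noise

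Let $v_n=\mathbb E[\|\varepsilon\|^2\mathbf 1\{\|\varepsilon\|\le M\}]$. It is bounded if $p\ge2$, and is $O(M^{2-p})$ otherwise. In both cases $v_n\log n=o(\lambda)$.

For a deterministic $b\le M$, let $\xi_i^{(b)}$ be the centered version of $\varepsilon_i\mathbf 1\{\|\varepsilon_i\|\le b\}$. Apply Bernstein's inequality to each coordinate and each interval, with $y=3\log n$. With probability $1-O(1/n)$,
$$\|\xi_J^{(b)}\|\le C\big(\sqrt{v_n|J|\log n}+b\log n\big)\qquad\text{for all }J.\tag{S.7}$$
For large $n$, the square root is at most $\delta\sqrt{\lambda|J|}$.

Put $\ell^*=M^2(\log n)^2/\lambda$. If $|J|\ge\ell^*$, then $M\log n\le\sqrt{\lambda|J|}$, and (S.7) with $b=\delta M$ proves the claim.

For shorter intervals take $b=\delta M/\log n$, and let $q=\mathbb P(\|\varepsilon\|>b)$. By Markov's inequality, for large $n$,
$$\ell^*q\le C_\delta M^{2-p}\lambda^{-1}(\log n)^{2+p}\le n^{-c/2}.$$
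Fix an integer $r>2/c$. The probability that some interval shorter than $\ell^*$ contains $r+1$ errors of norm above $b$ is at most $n(\ell^*q)^r\to0$. Outside this event, every such interval satisfies
$$\|\xi_J-\xi_J^{(b)}\|\le r\delta M+\ell^*q\,\delta M\le(r+1)\delta M.$$
Together with (S.7), this proves the claim. ∎

## Appendix D. Proof of Lemma 3: Cross-term bound

Put $\ell=\lceil M^2/\lambda\rceil$, and divide $[1,n]$ into consecutive blocks with lengths in $[\ell,2\ell)$. Mark each block that contains a changepoint of $g$. Merge the unmarked blocks into maximal runs. The resulting partition has at most $2K-1$ intervals. Each has length at least $\ell$, so
$$\max_{J\subset I}\|\xi_J\|\le2\delta\sqrt{\lambda|I|}.$$

On a run, $g$ is affine, and (S.1)–(S.2) give $|(\xi,g)_I|\le10\delta\sqrt\lambda\,|g|_I$.

On a marked block, $\mathrm{TV}_I(g)\le2\ell s_I/n$, where $s_I$ is the largest speed on the block. Since $\ell\le2M^2/\lambda$, (S.1) gives
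$$|(\xi,g)_I|\le2\delta\sqrt\lambda\,|g|_I+C\delta\frac{M^3}{n\lambda}s_I.$$
A marked block that meets a segment contains one of its endpoints. Thus each segment meets at most two marked blocks, and $\sum_Is_I\le2\sum_js_j$. Sum over the partition and use $2\sqrt\lambda\,|g|_I\le|g|_I^2+\lambda$. ∎

## Appendix E. Proof of Lemma 4: Tents detect large errors

For affine $P$ we have $\sum_mT_i(t_m)P(t_m)=\ell P(t_i)$. A second difference of tents therefore eliminates $P$. Put
$$Z_i=\sum_m(T_{i-2\ell}-2T_i+T_{i+2\ell})(t_m)\,\varepsilon_m.$$
With probability tending to one, $\|Z_i\|\le4b_n$ whenever the three tents are supported in $U$. Indices spaced $6\ell$ apart give at least $cn/\ell$ independent copies of one variable $Z$. Hence $\mathbb P(\|Z\|>4b_n)=o(\ell/n)$.

Let primes denote independent copies, and put $q=\mathbb P(\|\varepsilon-\varepsilon'\|>8b_n)$. At least $\ell$ of the weights in $Z$ have absolute value at least one. By Lévy's inequality,
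$$1-(1-q)^\ell\le2\,\mathbb P(\|Z-Z'\|>8b_n)\le4\,\mathbb P(\|Z\|>4b_n)=o(\ell/n).$$
Thus $nq\to0$. Finally, $q\ge\mathbb P(\|\varepsilon\|>9b_n)\,\mathbb P(\|\varepsilon'\|\le b_n)$, and the last factor tends to one. ∎

## Appendix F. Proof of Theorem 5: Sharp tail condition

Put $\alpha_*=3/(1+2a)\in(1,3]$. We have $n\asymp M_n^{\alpha_*}(\log M_n)^{-2\gamma\alpha_*/3}$, and the ratio of consecutive values of $M_n$ tends to one. By monotonicity of the tail, $N_n\to0$ is equivalent to
$$\mathbb P(\|\varepsilon\|>x)=o\{x^{-\alpha_*}(\log x)^{2\gamma\alpha_*/3}\}.\tag{S.8}$$
This gives (4). It also shows that multiplying $M_n$ by a positive constant does not change the condition.

**Step 1. The estimator does not overfit.** Assume (S.8), so that all moments of order $p<\alpha_*$ are finite. At $p=\alpha_*$, both $M_n^{2-p}/\lambda$ and $nM_n^{2-2p}/\lambda$ equal $n^{-(1-a)/3+o(1)}$. Choose $p\in(1,\alpha_*)$ so that both ratios still decay polynomially.

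Fix $\delta\in(0,1)$ and apply Lemma 2 with $M=M_n$. With probability tending to one, no error exceeds $\delta M_n$ in norm, so $\varepsilon_i=\xi_i+e_n$ for all $i$. Since $\mathbb E\varepsilon=0$, we have $\|e_n\|\le C_\delta M_n^{1-p}$, and hence $n\|e_n\|^2=o(\lambda)$. Also,
$$2|(e_n,g)|\le\delta|g|^2+n\|e_n\|^2/\delta.\tag{S.9}$$
If $f\in\mathcal F_k$, then $g$ has at most $k_0k$ segments, each of speed at most $L$. Moreover, $M_n^3/(n\lambda)=\lambda$. Lemma 3 and (S.9) give, with probability tending to one,
$$2|(\varepsilon,g)|\le C\delta(|g|^2+\lambda k)\qquad\text{for all }k\le n,\ f\in\mathcal F_k.$$
When $C\delta\le1$, this and (S.4) imply $\underline\sigma^2(\widehat k_n-k_0)\le C\delta\,\widehat k_n$. If also $C\delta<\underline\sigma^2/(k_0+1)$, then $\widehat k_n\le k_0$.

**Step 2. Underfitting and localization.** By (S.5) and Lemma 1, $\widehat k_n\ge k_0$ with probability tending to one. When $\widehat k_n=k_0$, (S.4) and Lemma 1 give
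$$|\widehat g|^2\le2(\varepsilon,\widehat g)\le CS_n^*|\widehat g|/\sqrt n.$$
The location error is therefore at most $CS_n^*/n$. This proves (a). This step did not use (S.8).

**Step 3. Necessity.** Choose $j$ and $r>0$ such that the closed ball of radius $2r$ about $V_j^0$ lies in $\mathcal V$. Let $U$ be the middle third of the $j$th true segment. Assume $\mathbb P(\widehat k_n=k_0)\to1$. By (S.5) and Lemma 1, with probability tending to one, $\widehat g$ is affine on $U$ with speed at most $r$.

Take $\ell=\lceil M_n^2/\lambda\rceil=o(n)$. For every tent $T_i$ supported in $U$ and every unit vector $u$, the function $\widehat f_n+(r\ell/n)uT_i$ belongs to $\mathcal F_{k_0+3}$. Optimality gives
$$2\frac{r\ell}{n}\Big\langle u,\sum_mT_i(t_m)\{\varepsilon_m-\widehat g(t_m)\}\Big\rangle\le\Big(\frac{r\ell}{n}\Big)^2|T_i|^2+3\overline\sigma^2\lambda\le C\lambda,$$
because $|T_i|^2\le\ell$ and $\ell^3/n^2\asymp\lambda$. Since $n\lambda/\ell\asymp M_n$, Lemma 4 applies with $b_n=CM_n$. Its conclusion is equivalent to (S.8). ∎

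## Appendix G. Proof of Theorem 6: Two spare segments

Let $\mathcal Z=\{n\tau_0^0,\dots,n\tau_{k_0}^0\}$ and $D_i=1+\operatorname{dist}(i,\mathcal Z)$.

**Step 1. A pointwise bound.** We claim that
$$D_i\|g(t_i)\|^2\le C|g|^2\qquad\text{for all }i\text{ and }f\in\mathcal F_{k_0+2}.\tag{S.10}$$
Put $r=\lfloor\underline\tau D_i/4\rfloor$. If $r<2$, then $D_i$ is bounded and the claim is immediate. Otherwise, the index windows of radius $r$ about $i$ and about the true changepoints are disjoint and lie in $[1,n]$.

Suppose that $f$ has at least three changepoints in the window about $i$. At most $k_0-2$ remain, so the window about some true changepoint contains none. Lemma 1(i) gives $|g|^2\ge cr^3/n^2$. By the Lipschitz bound,
$$\|g(t_i)\|\le|g|/\sqrt r+Lr/n\le C|g|/\sqrt r.$$

Suppose instead that $f$ has at most two changepoints there. Take a piece of $g$ within the window that contains $i$. If its length is at least $r/2$, use (S.2). If it is shorter, both its endpoints are changepoints, and the two adjacent pieces have length at least $r/2$. The value $g(t_i)$ is a convex combination of endpoint values of these two pieces, so (S.2) again gives $\|g(t_i)\|\le C|g|/\sqrt r$. Since $r\asymp D_i$, (S.10) follows.

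**Step 2. The likelihood gain.** Let $S_i=\varepsilon_1+\dots+\varepsilon_i$, with $S_0=0$. The sums in each direction from $z\in\mathcal Z$ are distributed as a random walk. The Hartman–Wintner law of the iterated logarithm therefore gives
$$Q_n:=\max_{z\in\mathcal Z}\max_{0\le i\le n}\frac{\|S_i-S_z\|}{\sqrt{1+|i-z|}}=O_{\mathbb P}(\sqrt{\log\log n}).$$
Split $[1,n]$ into at most $2k_0+1$ intervals $I$ on which $g$ is affine. Let $i$ maximize $\|g(t_i)\|$ on $I$, and use the point of $\mathcal Z$ nearest to $i$. Then $\max_{J\subset I}\|\varepsilon_J\|\le2Q_n\sqrt{D_i+|I|}$. By (S.1), (S.2) and (S.10),
$$|(\varepsilon,g)_I|\le6Q_n\sqrt{D_i+|I|}\,\|g(t_i)\|\le CQ_n|g|.$$
Thus $\Gamma(g)\le CQ_n^2=o_{\mathbb P}(\lambda)$ uniformly over $\mathcal F_{k_0+2}$, and (S.4) excludes overfitting. Step 2 of Appendix F completes the proof. ∎

## Appendix H. Proof of Theorem 7: Number of spurious changepoints

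Put $X_i=\varepsilon_i/M_n$, $q_n=N_n/n$ and $w=(\lambda/n)^{1/3}$, so that $M_nw=nw^3=\lambda$. For $\beta>0$ define
$$F_n(\beta)=\max_{k\le\overline k_n,\ f\in\mathcal F_k}\Big\{\frac{\Gamma(g)}{\lambda}-\beta(k-k_0)\Big\},$$
$$\phi_j(x,\beta)=\sup_{h\in\mathcal H_j}\Big\{2\langle x,h(0)\rangle-\int\|h\|^2-\beta\kappa(h)\Big\}=\max_{m\ge0}\{G_{j,m}(x)-\beta m\}.$$
Steps 1–4 prove that, for each fixed $\beta>0$,
$$F_n(\beta)=\sum_i\phi_{j(i)}(X_i,\beta)+o_{\mathbb P}(N_n).\tag{S.11}$$
We omit $\beta$ from $\phi_j$ when it is fixed.

**Step 1. The deterministic problem.** An $L$-Lipschitz function on $\mathbb R$ satisfies $\int\|h\|^2\ge2\|h(0)\|^3/(3L)$. Hence $0\le G_{j,m}(x)\le C\|x\|^{3/2}$. A nonzero compactly supported CPL function has at least three changepoints, so $G_{j,m}=0$ for $m\le2$.

It follows that $\phi_j$ and $m_j$ vanish near zero and are $O(\|x\|^{3/2})$, and that $m_j$ never equals one or two. The functions $G_{j,m}$ and $\phi_j$ are finite and convex, hence continuous. Since $V_j^0$ is interior, a tent gives $G_{j,3}(x)\ge c\|x\|^{3/2}$. Therefore $0<\int m_j\,d\mu<\infty$.

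Replacing $h(u)$ by $\sqrt s\,h(u/\sqrt s)$ shows that
$$G_{j,m}(sx)=s^{3/2}G_{j,m}(x).\tag{S.12}$$
On each ray, ties in the definition of $m_j$ thus occur at only countably many radii. Homogeneity makes $\mu$ the product of an angular measure and a radial density, so ties form a $\mu$-null set. At every other point, $m_j$ is locally constant and
$$\partial_\beta\phi_j(x,\sigma_0^2)=-m_j(x).\tag{S.13}$$

For $R\ge1$, define $\phi_j^R$ in the same way as $\phi_j$, but using CPL functions on $[-R,R]$ with no boundary condition. These functions are convex, decrease with $R$, and dominate $\phi_j$. With $y^2=\int_{-R}^R\|h\|^2$ we have $\|h(0)\|\le y+L$, so the objective is at most
$$2\|x\|(y+L)-y^2-\beta\kappa(h).$$
In particular, $\phi_j^R(x)\le\|x\|^2+2L\|x\|$.

We claim that $\phi_j^R(x)\downarrow\phi_j(x)$ as $R\to\infty$. For near-maximizers, the last display bounds $y$, $h(0)$ and $\kappa(h)$ uniformly in $R$. Pass to a subsequence along which $\kappa(h)$ is constant, $h(0)$ and the slopes converge, and the changepoints converge in $[-\infty,\infty]$. The locally uniform limit is CPL, has admissible slopes and has no more changepoints. By Fatou's lemma it is square integrable, so it vanishes on its unbounded pieces. It belongs to $\mathcal H_j$ and has objective value at least $\lim_R\phi_j^R(x)$. This proves the claim.

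**Step 2. Only isolated outliers matter.** Fix $\delta\in(0,1)$ and $R\ge1$. Call $i$ an outlier if $\|X_i\|>\delta$. Call an outlier isolated if no other outlier lies within time $3Rw$ of $t_i$, and $t_i$ is farther than $2/\log n$ from all of $\tau_0^0,\dots,\tau_{k_0}^0$. Let $\mathcal I$ be the set of isolated outliers. We show that, uniformly over $k\le n$ and $f\in\mathcal F_k$,
$$2\Big|(\varepsilon,g)-\sum_{i\in\mathcal I}\langle\varepsilon_i,g(t_i)\rangle\Big|\le C_0\delta(|g|^2+\lambda k)+o_{\mathbb P}(\lambda N_n),\tag{S.14}$$
where $C_0$ does not depend on $\delta$ or $R$.

Write $\varepsilon_i=\xi_i+e_n+\varepsilon_i\mathbf 1\{\|X_i\|>\delta\}$. Lemmas 2 and 3, with $2<p<\alpha$, control the contribution of $\xi$. By (S.6), $\|e_n\|=O(M_nq_n)$. Finite variance gives $M_n^2q_n\to0$, so $n\|e_n\|^2=o(N_n)$. Thus (S.9) controls the contribution of $e_n$.

For the remaining term, use blocks $B$ with lengths in $[\ell,2\ell)$, where $\ell=\lceil M_n^2/\lambda\rceil$. For $i\in B$,
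$$M_n\|g(t_i)\|\le M_n\big(|g|_B/\sqrt\ell+2L\ell/n\big)\le\sqrt\lambda\,|g|_B+C\lambda.$$
Let $A_B$ be the sum of $\|X_i\|$ over the non-isolated outliers in $B$. It is either zero or larger than $\delta$. These outliers contribute at most
$$\sum_BA_B(\sqrt\lambda\,|g|_B+C\lambda)\le\delta|g|^2+C_\delta\lambda\sum_BA_B^2.$$
Expand the squares and use independence and (S.6). The diagonal terms have total expectation $O\{N_n(1/\log n+\ell q_n)\}$, and the others have total expectation $O(n\ell q_n^2)$. Since $\ell q_n\to0$,
$$\sum_BA_B^2=o_{\mathbb P}(N_n).\tag{S.15}$$
This proves (S.14). Below, put $\zeta=C_0\delta\max(1,1/\beta)$ and take $\delta$ small enough that $\zeta<1/2$.

**Step 3. Upper bound in (S.11).** Let $(f,k)$ attain $F_n(\beta)\ge0$. By (S.3), $|g|^2=O_{\mathbb P}(\sqrt n+\lambda)$. Lemma 1(i) shows that, with probability tending to one, $f$ has a changepoint within $1/\log n$ of each true changepoint.

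For $i\in\mathcal I$, put $h_i(u)=g(t_i+wu)/w$ on $[-R,R]$. Its slopes lie in $\mathcal V-V_{j(i)}^0$. The corresponding time windows are disjoint and avoid the $k_0-1$ changepoints just found. Hence
$$\sum_{i\in\mathcal I}\kappa(h_i)\le k-k_0,\qquad\lambda\sum_{i\in\mathcal I}\int_{-R}^R\|h_i\|^2\le n\int_{t_1}^1\|g\|^2\le|g|^2.$$
The last inequality uses convexity of $\|g\|^2$ between grid points. Also, $\langle\varepsilon_i,g(t_i)\rangle=\lambda\langle X_i,h_i(0)\rangle$. With $\theta=1-\zeta$, (S.14) gives
$$F_n(\beta)\le\sum_{i\in\mathcal I}\theta\phi_{j(i)}^R(X_i/\theta)+C\delta+o_{\mathbb P}(N_n).$$
Therefore
$$F_n(\beta)-\sum_i\phi_{j(i)}(X_i)\le\sum_i\psi_{j(i)}(X_i)+C\delta+o_{\mathbb P}(N_n),$$
where $\psi_j(x)=\{\theta\phi_j^R(x/\theta)-\phi_j(x)\}\mathbf 1\{\|x\|>\delta\}\ge0$.

By (S.6), the sum on the right has mean at most $N_n\{\sum_j\int\psi_j\,d\mu+o(1)\}$. Step 1, dominated convergence and homogeneity give
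$$\lim_{R\to\infty}\int\psi_j\,d\mu\le(\theta^{1-\alpha}-1)\int\phi_j\,d\mu.$$
This tends to zero with $\delta$. Since $N_n$ is bounded away from zero for large $n$, Markov's inequality proves the upper bound.

**Step 4. Lower bound in (S.11).** Now put $\theta=1+\zeta$, and take $\delta$ so small that every $\phi_j$ vanishes on $\{\|x\|\le\delta\}$. Choose a finite subfamily of each $\mathcal H_j$ containing zero, and let $\phi_j^\circ$ be the corresponding maximum. A supremum of continuous functions on $\mathbb R^d$ equals the supremum of a countable subfamily. We may therefore let these families grow so that $\phi_j^\circ\uparrow\phi_j$. For given families, choose $R$ so that all supports lie in $[-R+1,R-1]$.

For $i\in\mathcal I$, let $h_i$ attain $\phi_{j(i)}^\circ(X_i/\theta)$. Round the changepoints of $t\mapsto wh_i((t-t_i)/w)$ to the grid, rounding the first down and the last up. Let $g_i$ interpolate this function linearly between the rounded points and vanish outside them. Its slopes are averages of admissible slopes, so they are admissible by convexity of $\mathcal V$.

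The rounding changes the function by $O(1/n)=o(w)$. Hence, uniformly in $i$,
$$\langle\varepsilon_i,g_i(t_i)\rangle=\lambda\{\langle X_i,h_i(0)\rangle+o(1)\|X_i\|\},\qquad|g_i|^2=\lambda\Big\{\int\|h_i\|^2+o(1)\Big\}.$$
The $g_i$ have disjoint supports. Thus $f^0+\sum_{i\in\mathcal I}g_i\in\mathcal F_k$ with $k=k_0+\sum_i\kappa(h_i)=O_{\mathbb P}(N_n)$, and $k\le\overline k_n$ with probability tending to one. By (S.14),
$$F_n(\beta)\ge\sum_{i\in\mathcal I}\theta\phi_{j(i)}^\circ(X_i/\theta)-C\delta-o_{\mathbb P}(N_n).$$

We have $0\le\theta\phi_j^\circ(x/\theta)\le\phi_j(x)$. By (S.15), extending the sum to all $i$ changes it by $o_{\mathbb P}(N_n)$. As the families grow,
$$\int\{\phi_j(x)-\theta\phi_j^\circ(x/\theta)\}\,\mu(dx)\longrightarrow(1-\theta^{1-\alpha})\int\phi_j\,d\mu.$$
This tends to zero with $\delta$. Now (S.6) and Markov's inequality complete the proof of (S.11).

**Step 5. From the optimal value to the number of segments.** The estimate $\widehat\sigma_n^2$ is the projection of $\mathrm{RSS}(\widehat f_n)/(nd)$ onto $\Omega$. By (S.5), it converges to $\sigma_0^2$ in probability. The pair $(\widehat f_n,\widehat k_n)$ attains $F_n(\widehat\sigma_n^2)$. Hence $-(\widehat k_n-k_0)$ is a subgradient of the convex function $F_n$ at $\widehat\sigma_n^2$.

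For fixed $0<s\le\sigma_0^2/4$, with probability tending to one,
$$\frac{F_n(\sigma_0^2+s)-F_n(\sigma_0^2+2s)}{s}\le\widehat k_n-k_0\le\frac{F_n(\sigma_0^2-2s)-F_n(\sigma_0^2-s)}{s}.$$
By (S.11), each bound equals the sum of the corresponding difference quotients of $\phi_{j(i)}(X_i,\cdot)$, up to $o_{\mathbb P}(N_n)$. These quotients are continuous in $x$ and bounded by $C\|x\|^{3/2}\mathbf 1\{\|x\|>c\}$, uniformly in $s$. By (S.13), they converge to $m_j$ in $L^1(\mu)$ as $s\downarrow0$. Another use of (S.6) and Markov's inequality gives (5).

**Step 6. The two limits.** If $N<\infty$, independence and (S.6) give, for $0\le z\le1$,
$$\mathbb E\,z^{\sum_im_{j(i)}(X_i)}\longrightarrow\exp\Big\{-N\sum_{m\ge3}\pi_m(1-z^m)\Big\}.$$
This proves (a).

If $N=\infty$, truncate the summands at a level $A$. The truncated sum has mean $N_n\{\sum_m\min(m,A)\pi_m+o(1)\}$ and variance $O(N_n)$. The remainder has mean $N_n\{\sum_m(m-A)_+\pi_m+o(1)\}$. Apply the inequalities of Chebyshev and Markov, and let $A\to\infty$. This proves (b). ∎

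## Appendix I. Proof of Proposition 8: Cluster sizes

Write $V=V_j^0$ and $H=\|h(0)\|$.

(i) If $d=1$, the function $|h|$ can fall away from the origin at rate at most $v-V$ on one side and $v+V$ on the other. If $V=0$, both rates for $\|h\|$ are at most $v$. In either case $\int\|h\|^2\ge2H^3/(3v_j)$, with equality for a tent in the direction of $x$. Maximizing over $H$ gives
$$G_{j,m}(x)=\tfrac43v_j^{1/2}\|x\|^{3/2}\qquad(m\ge3).$$
Comparison with $3\sigma_0^2$ proves (i).

(ii) By the compactness argument in Step 1 of Appendix H, $G_{j,3}(x)>0$ is attained. A maximizer has the form $h=eT$, where $e$ is a unit vector and $T\ge0$ is a scalar tent. We construct a perturbation $\chi$.

- If $e$ is parallel to $V$, choose $u\perp V$ with $\langle x,u\rangle>0$. Let $\chi$ be $u$ times a tent centered at zero.
- Otherwise, take an interval that avoids zero and lies inside one sloping piece of $T$. There $V+h'$ is constant and not parallel to $e$. Choose $u\perp V+h'$ with $\langle u,e\rangle<0$. Let $\chi$ be $u$ times a tent supported in that interval.

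In both cases $\chi'\perp V+h'$ almost everywhere, and $\langle x,\chi(0)\rangle-\int\langle h,\chi\rangle>0$. For $h_y=(1-Ay^2)(h+y\chi)$ and small $y>0$,
$$\|V+h_y'\|\le(1-Ay^2)(v+Cy^2)+Ay^2\|V\|\le v$$
once $A\ge C/(v-\|V\|)$. Thus $h_y\in\mathcal H_j$, and it improves the objective to first order in $y$. Hence $G_{j,6}(x)>G_{j,3}(x)$. By (S.12), six changepoints beat every $m\le3$ at $sx$ when $s$ is large. ∎

## Appendix J. Proof of Theorem 9: Soft speed penalty

Put $M=(n\lambda)^{1/3}$ and $\ell=\lceil M^2/\lambda\rceil$. As in Appendix F, (6) is equivalent to $n\,\mathbb P(\|\varepsilon\|>cM)\to0$ for any one $c>0$. Constants here may depend on $\overline k$. Write
$$\Phi(f)=nd\log\frac{\mathrm{RSS}(f^0)}{\mathrm{RSS}(f)}=-nd\log\Big(1-\frac{\Gamma(g)}{\mathrm{RSS}(f^0)}\Big).$$

**Step 1. Preliminary bounds.** Let $g$ be affine on $I$. If $|I|>\sqrt n$, then (S.1)–(S.2) give $|(\varepsilon,g)_I|\le CS_n^*n^{-1/4}|g|_I$. For shorter intervals, use Cauchy–Schwarz and
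$$\max_{|I|\le\sqrt n}\sum_{i\in I}\|\varepsilon_i\|^2=o_{\mathbb P}(n),$$
which follows from the strong law. Uniformly over fits with at most $\overline k$ segments, we obtain $|(\varepsilon,g)|\le o_{\mathbb P}(\sqrt n)|g|$. Hence
$$\Gamma(g)\le-\tfrac12|g|^2+o_{\mathbb P}(n).\tag{S.16}$$
In particular, all residual sums of squares are positive with probability tending to one.

The least-squares fit with the true changepoints differs from $f^0$ by a projection of the noise onto a space of fixed dimension. It has $\Phi\ge0$ and $|g|=O_{\mathbb P}(1)$, and its speeds are $O_{\mathbb P}(1)$ by (S.2). Let $\Sigma$ be the sum of the speeds of $\widetilde f_n$. Comparison in (3) gives
$$\Phi(\widetilde f_n)\ge\lambda(\widetilde k_n-k_0)+\Sigma-O_{\mathbb P}(1).\tag{S.17}$$
Thus $\Gamma(\widetilde g)\ge-o_{\mathbb P}(n)$. With (S.16), this yields
$$|\widetilde g|^2=o_{\mathbb P}(n),\qquad\Phi(\widetilde f_n)=\{\sigma_0^{-2}+o_{\mathbb P}(1)\}\Gamma(\widetilde g).\tag{S.18}$$
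Lemma 1 now excludes underfitting.

**Step 2. Sufficiency.** Assume (6), and fix $p\in(5/2,3)$. Lemma 2 applies, $n\|e_n\|^2\to0$, and with probability tending to one no error exceeds $\delta M$ in norm. Now $M^3/(n\lambda)=1$, and the speeds of $\widetilde g$ sum to at most $C(1+\Sigma)$. For small $\delta$, Lemma 3 and (S.9) give
$$\Gamma(\widetilde g)\le C\delta(\lambda+\Sigma)$$
with probability tending to one. Taking $\delta$ smaller if necessary, (S.17)–(S.18) imply $\lambda(\widetilde k_n-k_0)\le\lambda/2+O_{\mathbb P}(1)$. Therefore $\mathbb P(\widetilde k_n=k_0)\to1$.

On this event $\Gamma(\widetilde g)\ge-O_{\mathbb P}(1)$. Lemma 1 gives $|\widetilde g|^2\le O_{\mathbb P}(1)(1+|\widetilde g|)$. Hence $|\widetilde g|=O_{\mathbb P}(1)$, and the location rate follows from the same lemma.

**Step 3. Necessity.** Assume $\mathbb P(\widetilde k_n=k_0)\to1$. Lemma 1 and (S.18) give $\Phi(\widetilde f_n)\le O_{\mathbb P}(1)$.

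For each tent $T_i$ supported in the middle third of the first true segment, let $f_i$ be the least-squares fit with the true changepoints and $t_{i-\ell},t_i,t_{i+\ell}$. Then $g_i=f_i-f^0$ is an orthogonal projection of the noise, so $\Gamma(g_i)=|g_i|^2$. With probability tending to one, $\Phi(f_i)\ge|g_i|^2/(2\sigma_0^2)$ for all these $i$.

Each segment of $f_i$ contains at least $\ell$ design points. By (S.2), its speeds are at most
$$C+Cn\ell^{-3/2}|g_i|\le C+C\sqrt\lambda\,|g_i|.$$
Optimality of $\widetilde f_n$ therefore gives, simultaneously for all these $i$,
$$\frac{|g_i|^2}{2\sigma_0^2}\le3\lambda+C\sqrt\lambda\,|g_i|+O_{\mathbb P}(1).$$
Hence $\max_i|g_i|\le C\sqrt\lambda$ with probability tending to one. For every unit vector $u$, the function $uT_i$ lies in the space onto which the noise was projected. Thus
$$|(\varepsilon,uT_i)|\le|g_i|\,|T_i|\le C\sqrt{\lambda\ell}\le CM.$$
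Lemma 4, with $P=0$ and $b_n=CM$, gives (6). ∎
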